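# Model selection in matrix-variate graphical models from four observations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence; Gene networks; High dimensional data; Markov random field; Minimax rate; Non-separable dependence

**Abstract**

The matrix normal graphical model recovers a gene network and a tissue network from few subjects by assuming that all tissues share one set of gene parameters. We show that neither this assumption nor normality is needed. Consider a random $p\times q$ matrix whose row and column conditional independence graphs are unknown and have bounded degree, and let every entry have its own unknown conditional distribution. Under local regularity conditions, four independent observations recover both graphs exactly when the edge strengths are bounded below and $\min(p,q)\ge C\log(pq)$. Three observations do not suffice, whatever the dimensions. For discrete entries we find the minimax edge strength, up to constants, for all $n\ge4$, $p$ and $q$. Its order is the same as when the other graph is known. For non-separable Gaussian matrices we give a polynomial-time algorithm that uses $O(\log^*(pq))$ observations, where $\log^*$ is the iterated logarithm.

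## 1. Introduction

Matrix-variate graphical models describe the conditional independence relations among the rows and among the columns of a random matrix. Yin and Li [23] studied them for the expression levels of $p$ genes in $q$ tissues, observed on $n$ subjects. They assumed a normal distribution with a Kronecker product covariance and estimated its two precision matrices by penalized likelihood. Sharper rates and other estimators were given in [7,11,14,21], and Zhou [25] proved consistency from a single matrix. There are related results for Kronecker sums [8] and for monotone transformations of matrix normal data [16].

These results hold for small $n$ because the same parameters are repeated in every row and every column. In applications this is doubtful. Yin and Li found different networks when they analyzed their tissues separately, and noted that the dependence among genes may vary by tissue [23, Section 6]. It is therefore important to know whether tissues can still be pooled when they share only a graph.

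The available guarantees without shared parameters require a growing sample. Treating each row as a node with $q$ Gaussian attributes, Kolar et al. [12] need $n$ of order $q^2\log(pq)$ at bounded degree. Treating the matrix as a sparse Markov random field on $pq$ variables requires $n$ of order $\log(pq)$ [2,3,19]. Joint methods for several Gaussian networks, independent [17] or linked by a common latent component [22], also let $n$ grow. Guarantees for very small samples assume that the parameters fluctuate around a common value [24] or lie in a set of small metric entropy [5].

In this paper we show that the two Markov properties alone make pooling possible. The size, sign and form of an interaction may change arbitrarily from one entry to the next, so that with $n$ fixed none of the parameters can be estimated consistently. Nevertheless both graphs can be recovered exactly from four observations, and four is the smallest such number. No decay of correlations is assumed in this result. For discrete data we determine the minimax edge strength at every sample size $n\ge 4$. We also study the cost of computation.

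The closest earlier idea is due to Canonne et al. [4]. They test a single conditional independence with a quartic statistic that uses four observations in a stratum, and their lower bound matches three moments. Neykov et al. [15] extend this to continuous variables by binning. In those papers the strata are known and their data are independent. Here the columns are dependent, and the conditioning sets needed to test a row edge are determined by the unknown column graph, and conversely. We break this circularity by comparing whole pairs of graphs, in the spirit of estimators built from pairwise tests [1].

Section 2 defines the model and Section 3 the estimator. The theorems are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2. Matrix-variate graphical model for multi-tissue data

Let $\mathbf Y$ be a random $p\times q$ matrix, $p,q\ge2$, with entries in $\mathcal X$ and a strictly positive density $f$. Either $\mathcal X$ is finite, or $\mathcal X=\mathbb R$ and $f$ is continuous. We call $s=(i,j)$ a *site*, and a row or a column a *line*. Let $\pi_s$ be the conditional density of $Y_s$ given all other entries.

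The row graph $G$ joins two rows unless they are conditionally independent given the remaining rows. The column graph $H$ is defined in the same way. For a matrix normal distribution these are the graphs of the two precision matrices [23, Proposition 2.1].

We regard a pair $\mathcal G$ of a row graph and a column graph as one set of edges, and write $\mathcal G_0=(G,H)$ for the true pair. Let $N_G[i]$ consist of $i$ and its neighbors. For $s=(i,j)$, put $N_{\mathcal G_0}(s)=N_G[i]\times N_H[j]$, and define $N_{\mathcal G}(s)$ similarly for any pair $\mathcal G$. Throughout, $G$ and $H$ have maximum degree at most $d$, where $d\ge1$.

For a line $B$ not containing $s$, let $I(s,B)$ be the conditional mutual information of $Y_s$ and $\mathbf Y_B$ given all remaining entries. For two rows or two columns $e=\{B,B'\}$, let $m_e$ be their common length. The *strength* of $e$ is

$$\kappa_e=\frac1{2m_e}\Big\{\sum_{s\in B}I(s,B')+\sum_{s\in B'}I(s,B)\Big\}. \tag{1}$$

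**Proposition 2.1.** *We have $I(s,B)=0$ if and only if $\pi_s$ does not depend on the entries of $B$. Moreover, $e\in\mathcal G_0$ if and only if $\kappa_e>0$, and $\pi_s$ depends only on the entries in $N_{\mathcal G_0}(s)$.*

Since (1) is an average, a strong gene edge may be inactive in many tissues. To interpret its scale, take a matrix normal distribution with precision matrices $(a_{ik})$ and $(b_{jl})$. Integrating out row $k$ changes the conditional precision of $Y_{ij}$ from $a_{ii}b_{jj}$ to $(a_{ii}-a_{ik}^2/a_{kk})b_{jj}$. Hence $\kappa_{\{i,k\}}=-\frac12\log(1-\rho_{ik}^2)$, where $\rho_{ik}$ is the usual partial correlation.

## 3. Estimation of the two graphs by pairwise comparisons

Suppose first that $|\mathcal X|=r<\infty$. From $n\ge4$ independent observations, form $N=\lfloor n/4\rfloor$ disjoint quadruples $(\mathbf Y^{t,1},\ldots,\mathbf Y^{t,4})$.

A *probe* $z=(s,W,B)$ consists of a site $s$, a set of sites $W\ni s$ called its window, and a line $B$ not containing $s$. Let $x,x'$ be configurations of $W\setminus\{s\}$ that agree outside $B$. A quadruple *matches* $(x,x')$ if, on $W\setminus\{s\}$, its first and third members equal $x$ and its second and fourth equal $x'$. Let $\mathcal T$ be the set of matching quadruples. For $a\in\mathcal X$, put

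$$u=\sum_{t\in\mathcal T}\big(1\{Y^{t,1}_s=a\}-1\{Y^{t,2}_s=a\}\big),\qquad v=\sum_{t\in\mathcal T}\big(1\{Y^{t,3}_s=a\}-1\{Y^{t,4}_s=a\}\big).$$

With the convention $0/0=0$, define

$$\psi(z)=\sum_{x,x',a}\frac{uv}{|\mathcal T|}. \tag{2}$$

Both $u$ and $v$ measure the effect on $Y_s$ of changing $B$. Their product removes the unknown sign of that effect.

Fix $\alpha\in(0,1)$. Let $w=(2d+1)^2$ and $C_0=4w^3r^{4w}$. Set $\ell_e=\log(2p^2/\alpha)$ for a pair of rows and $\ell_e=\log(2q^2/\alpha)$ for a pair of columns, and let

$$\lambda_e=C_0^{-1}\min\{1,(\ell_e/m_e)^{1/2}\}.$$

A *candidate* is a pair of graphs of maximum degree at most $d$. The estimator is defined as follows.

1. For candidates $\mathcal G,\mathcal G'$, let $\mathcal F=\mathcal G\cup\mathcal G'$. For each edge $e=\{B,B'\}$ in exactly one of them, compute
$$S_e=\sum_{s\in B}\psi(s,N_{\mathcal F}(s),B')+\sum_{s\in B'}\psi(s,N_{\mathcal F}(s),B).$$
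2. With $Z_e=\lambda_eS_e-3\ell_e$, compute the antisymmetric score
$$T(\mathcal G,\mathcal G')=\sum_{e\in\mathcal G\setminus\mathcal G'}Z_e-\sum_{e\in\mathcal G'\setminus\mathcal G}Z_e. \tag{3}$$
3. Let $\hat{\mathcal G}$ minimize $\max_{\mathcal G'}T(\mathcal G',\mathcal G)$ over the candidates $\mathcal G$.

Whenever the true pair takes part in a comparison, every window contains all the entries on which $\pi_s$ depends. Only these comparisons need to be analyzed.

## 4. Theorems on graph recovery

We use three alternative regularity conditions. In (B), $x$ denotes the entries of $N_{\mathcal G_0}(s)\setminus\{s\}$.

(A) $|\mathcal X|=r<\infty$, and $\pi_s\ge\delta>0$ for all sites and configurations.

(B) $\mathcal X=\mathbb R$. For all $s$, we have $EY_s^4\le K$, $\pi_s\le K$ and $\pi_s(0\mid0)\ge1/K$. The function $\log\pi_s(y\mid x)$ is continuously differentiable, with partial derivatives bounded in absolute value by $K(1+|y|+\|x\|_\infty)$. Every line $B$ of length $m$ satisfies $\Pr(\|\mathbf Y_B\|^2>Km)\le e^{-m}$.

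(C) $\mathrm{vec}(\mathbf Y)$ is normal with an arbitrary mean, and its covariance $\boldsymbol\Sigma$ has eigenvalues in $[1/K,K]$.

None of these conditions requires two sites to share a parameter.

### 4.1. Theorems when the entries are discrete

The following lemma replaces independence across the columns.

**Lemma 4.1.** *Assume* (A). *Consider a family of probes $z=(s,W,B)$ with $N_{\mathcal G_0}(s)\subseteq W$ and $|W|\le w$, such that each site lies in the windows of at most $w^2$ probes. Write $I_z=I(s,B)$ and $c_0=\delta^{4w+1}/14$. If $|t_z|\le1/C_0$ for all $z$, and $t_z\le0$ whenever $I_z>0$, then*

$$E\exp\Big\{\sum_zt_z\psi(z)\Big\}\le\exp\Big\{\frac12\sum_z\big(C_0t_z^2-c_0n|t_z|I_z\big)\Big\}.$$

For a set of edges $\mathcal E$, write $\ell(\mathcal E)=\sum_{e\in\mathcal E}\ell_e$.

**Theorem 1** (*Exact recovery*)**.** *Assume* (A) *and $n\ge4$. If every $e\in\mathcal G_0$ satisfies*

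$$\kappa_e\ge\frac{6C_0}{c_0n}\max\Big\{\sqrt{\frac{\ell_e}{m_e}},\ \frac{\ell_e}{m_e}\Big\}, \tag{4}$$

*then $\Pr(\hat{\mathcal G}=\mathcal G_0)\ge1-\alpha$. In general, if $\mathcal W$ is the set of true edges violating* (4), *then $\ell(\hat{\mathcal G}\,\triangle\,\mathcal G_0)\le12\,\ell(\mathcal W)$ with probability at least $1-\alpha$.*

In particular, if the strengths are bounded below, four observations suffice once $\min(p,q)\ge C\log(pq)$. The estimator uses neither $\delta$ nor the strengths. The next theorem shows that the requirements of Theorem 1 cannot be relaxed.

**Theorem 2** (*Lower bounds*)**.** *The following statements hold for distributions satisfying* (A) *with $r=2$ and $\delta=1/4$.*

(1) *Let $n\le3$. For every estimator there is a distribution for which it recovers $G$ with probability at most $2^{-\lfloor p/2\rfloor}$. Here $H$ is empty, $G$ is a matching, and all edge strengths are at least an absolute constant $\kappa_0>0$. The same statement holds under* (B), *with an absolute constant $K$.*

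(2) *Let $n\ge1$ and*
$$0<\kappa\le\min\Big[\frac18,\ \frac1{2n}\max\Big\{\sqrt{\frac{\log p}q},\ \frac{\log p}q\Big\}\Big].$$
*For every estimator there is a distribution for which it recovers $G$ with probability at most $\{2/(p-1)\}^{1/2}$. Here $H$ is empty and $G$ is a single edge of strength at least $\kappa$.*

(3) *Let $n\ge1$, $p\ge3$ and $q=3m$. There is a prior on distributions with $d=2$, whose row graph is a triangle with strengths at least $1/(24n)$, such that the $n$ observations are within total variation distance $m^{-1/2}$ of independent fair signs.*

The same statements hold with rows and columns exchanged. Thus, for fixed $d$, $r$, $\delta$ and $\alpha$, and $n\ge4$, the minimax strengths for recovering both graphs have the orders

$$\frac1n\Big(\sqrt{\frac{\log p}q}+\frac{\log p}q\Big)\quad\text{for }G,\qquad \frac1n\Big(\sqrt{\frac{\log q}p}+\frac{\log q}p\Big)\quad\text{for }H,$$

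as long as these are below a constant. Part (2) holds with the other graph known, so not knowing it costs only a constant factor. Part (3) shows that the two problems are nevertheless coupled. If the column edges may be weak, a row edge of strength of order $1/n$ can remain undetectable however many tissues are measured.

### 4.2. A theorem when the entries are real-valued

**Theorem 3.** *Assume* (B), *and suppose that all edges have strength at least $\kappa>0$. There are a constant $C=C(d,K,\kappa,\alpha)$ and an estimator based on four observations that recovers $\mathcal G_0$ with probability at least $1-\alpha$ whenever $\min(p,q)\ge C\log(pq)$.*

The estimator applies (3) to binned data. By Theorem 2(1), four is again the exact number. Condition (B) is nonparametric. After enlarging $K$, it holds for every distribution in (C) with bounded means, separable or not. Some regularity is unavoidable in testing conditional independence of continuous variables [20].

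### 4.3. Theorems on computation

The search in Section 3 takes exponential time. For Gaussian data it can be replaced by an iteration that, like the algorithm of [23], alternates between rows and columns. A list of possible column edges is used to shorten the list of possible row edges, and conversely. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a value at most one.

**Theorem 4** (*Polynomial time*)**.** *Assume* (C), *and suppose that all edges have strength at least $\kappa>0$. There is a constant $C=C(d,K,\kappa,\alpha)$ such that, if*

$$n\ge8\log^*(pq)+C\qquad\text{and}\qquad\min(p,q)\ge C\log^4(pq),$$

*then $\mathcal G_0$ can be recovered with probability at least $1-\alpha$ in $(pq)^C$ arithmetic operations.*

The difficulty is that every interaction may join sites in different rows and different columns. Neither graph is then visible within single lines, and the problem resembles the alignment of two correlated random matrices. The idea of amplifying a constant number of guessed pairs comes from the alignment algorithm of Ding and Li [6].

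For general discrete distributions we have a quasi-polynomial algorithm, together with evidence that polynomial time is not attainable at constant $n$.

**Theorem 5.** (1) *Assume* (A), *and suppose that all edges have strength at least $\kappa>0$. There is a constant $C=C(d,r,\delta,\kappa,\alpha)$ such that, if $\min(p,q)\ge C\log(pq)$, then $\mathcal G_0$ can be recovered from four observations with probability at least $1-\alpha$ in time $\exp(C\log p\log q)$.*

(2) *Let $p=q=3m$. There is a prior on distributions on $\{-1,1\}^{p\times q}$, with $d=2$, $\delta=1/4$ and all edge strengths at least $1/24$, that has the following property. Let $P$ be the resulting law of $n$ observations and $Q$ the law of independent fair signs. Then every polynomial $F$ of degree at most $6(\log m)^2/n$ satisfies*

$$|E_PF-E_QF|\le O\big(m^{-1/2}\log^2m\big)\,\{\mathrm{var}_Q(F)\}^{1/2}.$$

For this prior, knowledge of the graphs and one further observation distinguishes $P$ from $Q$. The low-degree heuristic [13] therefore suggests that polynomial-time recovery needs $n$ of order $\log p$ in general. This interpretation is conjectural. Only the stated inequality is proved.

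## 5. Discussion

A gene network and a tissue network can be learned from a fixed number of subjects without separability, normality or any shared parameter. What is needed is that both graphs are sparse and that their edges are strong on average. In the example behind Theorem 2(2), a common sign across tissues would make a strength of order $(\log p)/(nq)$ detectable. Heterogeneity therefore replaces $(\log p)/q$ by its square root when $q\ge\log p$. It also sets a minimum of four subjects, although particular parametric families may need fewer.

The results concern what is possible in principle, and no numerical study is reported. The constants in Theorem 1 are exponential in $d^2$, and the exponent in Theorem 4 is large. We have not determined the optimal dependence on $d$, or whether $\log^*(pq)$ in Theorem 4 can be replaced by a constant.

## Appendix

**Proof of Proposition 2.1.** By positivity and continuity of $f$, we have $I(s,B)=0$ if and only if $f(y)/f(y')$ is free of the entries in $B$ whenever $y$ and $y'$ differ only at $s$. This says that $\pi_s$ is free of those entries.

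Similarly, rows $i$ and $k$ are conditionally independent given the other rows if and only if $f(y)/f(y')$ is free of row $k$ whenever $y$ and $y'$ differ only in row $i$. Changing the entries of row $i$ one at a time shows that this is equivalent to $I(s,\text{row }k)=0$ for all $s$ in row $i$. The same holds for columns, which proves the assertion about $\kappa_e$. Finally, each site outside $N_{\mathcal G_0}(s)$ lies in a line on which $\pi_s$ does not depend. □

**Proof of Lemma 4.1.** Each $\psi(z)$ has at most $r^{2w}$ terms, and each window meets the windows of at most $w^3$ probes. We can therefore color all the terms with $R=w^3r^{2w}$ colors so that terms of one color have disjoint windows. We first treat one color, with coefficients $|t|\le1/4$ obeying the sign condition.

Condition on all the data except the entries at the sites $s$ of these terms. This fixes the matching sets. By Proposition 2.1, the unobserved entries are then independent with laws $\pi_s$. For one term with $L=|\mathcal T|>0$, put

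$$\Delta=\pi_s(a\mid x)-\pi_s(a\mid x'),\qquad\mu=L^{1/2}\Delta.$$

Then $uv/L=(\mu+\xi)(\mu+\xi')$ with $\xi,\xi'$ independent. By Hoeffding's lemma, both have moment generating function at most $e^{\lambda^2/2}$ at $\lambda$. Integrating over $\xi'$ and applying the Cauchy–Schwarz inequality gives

$$Ee^{tuv/L}\le e^{t\mu^2+t^2\mu^2}Ee^{t\mu\xi+t^2\xi^2}\le e^{t\mu^2+2t^2\mu^2}(1-4t^2)^{-1/4}\le e^{2t^2-|t|L\Delta^2/2}.$$

The last step uses $\Delta=0$ when $t>0$. The bound also holds when $L=0$.

Next we integrate over the counts $L$. Given any set of other entries, the law of one entry is a mixture of its laws $\pi_s$, so it is bounded below by $\delta$. Hence, given all entries outside a window, a quadruple matches $(x,x')$ with probability at least $\delta^{4w}$. The windows are disjoint, so we may integrate over one window at a time. Using $1-e^{-b}\ge b/2$ on $[0,1]$, the expectation for one color is at most

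$$\exp\sum\big(2t^2-N\delta^{4w}|t|\Delta^2/4\big).$$

Hölder's inequality over the colors, as in [10], now gives, for $|t_z|\le1/(4R)$,

$$E\exp\Big\{\sum_zt_z\psi(z)\Big\}\le\exp\sum_z\Big(2Rr^{2w}t_z^2-\frac{N\delta^{4w}|t_z|}4\sum_{x,x',a}\Delta^2\Big).$$

By convexity of the Kullback–Leibler divergence and its bound by the $\chi^2$ divergence,

$$I_z\le\max_{x,x'}\mathrm{KL}\{\pi_s(\cdot\mid x),\pi_s(\cdot\mid x')\}\le\delta^{-1}\sum_{x,x',a}\Delta^2.$$

Since $N\ge n/7$ and $C_0=4Rr^{2w}$, the lemma follows. □

**Proof of Theorem 1.** Fix a candidate $\mathcal G\ne\mathcal G_0$ and let $\mathcal D=\mathcal G\,\triangle\,\mathcal G_0$. In $T(\mathcal G_0,\mathcal G)$, each site carries at most $4d\le w$ probes and lies in the windows of at most $w$ sites. Lemma 4.1 therefore applies, with coefficient $-\lambda_e$ on the true edges and $\lambda_e$ on the false ones.

We have $C_0m_e\lambda_e^2\le\ell_e$, and (4) is equivalent to $c_0nm_e\kappa_e\lambda_e\ge6\ell_e$. In the resulting bound for $Ee^{-T(\mathcal G_0,\mathcal G)}$, a false edge thus contributes a factor at most $e^{\ell_e-3\ell_e}$. A true edge satisfying (4) contributes at most $e^{\ell_e+3\ell_e-6\ell_e}$, and an edge in $\mathcal W$ at most $e^{4\ell_e}$. Hence

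$$Ee^{-T(\mathcal G_0,\mathcal G)}\le e^{-2\ell(\mathcal D)+6\ell(\mathcal W)}.$$

By Markov's inequality,

$$T(\mathcal G_0,\mathcal G)>\ell(\mathcal D)-6\ell(\mathcal W) \tag{A.1}$$

fails with probability at most $e^{-\ell(\mathcal D)}$. The set $\mathcal D$ determines $\mathcal G$, and

$$\sum_{\mathcal D\ne\emptyset}e^{-\ell(\mathcal D)}=\prod_e(1+e^{-\ell_e})-1\le e^{\alpha/2}-1\le\alpha. \tag{A.2}$$

So (A.1) holds for all $\mathcal G\neq\mathcal G_0$ with probability at least $1-\alpha$. On this event, antisymmetry gives $\max_{\mathcal G'}T(\mathcal G',\mathcal G_0)\le6\ell(\mathcal W)$. By the definition of $\hat{\mathcal G}$, it follows that $T(\mathcal G_0,\hat{\mathcal G})\le6\ell(\mathcal W)$. Combining this with (A.1) proves the theorem. □

**Proof of Theorem 2.** (1) Let $\nu$ be uniform on $\{-1,1\}$ and $g(x)=x$. For the real-valued case, let $\nu$ be standard normal and $g(x)=\sin x$. With respect to $\nu\otimes\nu$, consider the density

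$$1+ag(x)+bg(y). \tag{A.3}$$

The two variables are independent if and only if $ab=0$. Let $(a,b)$ be uniform on one of the sets

$$\{(\pm\sqrt2/4,0),(0,\pm\sqrt2/4)\}\qquad\text{or}\qquad\{(\pm1/4,\pm1/4)\}.$$

The first set gives independence. On the second, the mutual information is the same positive number at all four points. Under both priors the moments of odd total degree vanish, $Eab=0$ and $Ea^2=Eb^2=1/16$. The likelihood of at most three observations from (A.3) has degree at most three in $(a,b)$. The two priors therefore give the same law to the data.

Split the rows into $\lfloor p/2\rfloor$ pairs, and fill any remaining row with independent draws from $\nu$. For each pair, toss a fair coin to choose one of the two priors. Draw $(a,b)$ from that prior independently for each column, and take the product of the resulting laws (A.3). Then $H$ is empty, and $G$ is uniform on $2^{\lfloor p/2\rfloor}$ graphs and independent of the data. This gives the bound.

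In the binary case all conditional probabilities exceed $1/4$. In the real case, (A.3) lies in $[1/2,3/2]$ and has bounded derivatives. A line of length $m$ has density at most $2^m$ times the standard normal density. Hence (B) holds with an absolute constant.

(2) Let $\rho^2=2\kappa$. For a pair of rows $e$, give its two entries in column $j$ the law $(1+\epsilon_j\rho xy)/4$, independently over $j$. Let all other entries be independent fair signs. Then $\delta=1/4$ is admissible and $\kappa_e\ge\rho^2/2=\kappa$.

Average over independent fair signs $\epsilon_j$, and let $L_e$ be the likelihood ratio of the sample with respect to the uniform law $Q$. Since $\log\cosh x\le\min(x,x^2)$,

$$E_QL_e^2=\Big\{\frac{(1+\rho^2)^n+(1-\rho^2)^n}2\Big\}^q\le\cosh^q(n\rho^2)\le p.$$

By the Cauchy–Schwarz inequality, the success probability averaged over $e$ is at most

$$\binom p2^{-1}\sum_e\{p\,Q(\hat G=\{e\})\}^{1/2}\le\Big\{p\Big/\binom p2\Big\}^{1/2}.$$

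(3) Let $\sigma,\tau$ be independent uniform permutations of $[m]=\{1,\ldots,m\}$, and let $\theta^2=1/(4n)$. Give the triples $(Y_{1j},Y_{2,m+\sigma(j)},Y_{3,2m+\tau(j)})$ independent laws $(1+\theta x_1x_2x_3)/8$. Let the other entries be independent fair signs. Each of the three row edges has strength at least $\theta^2/6=1/(24n)$.

The three blocks of data are arrays $X_1,X_2,X_3$ indexed by $[n]\times[m]$. For a set $S$ of indices, let $\chi_S$ be the product of the corresponding entries. Let $O(S)$ be the orbit of $S$ under permutations of $[m]$, and let $\bar\chi_S$ be the average of $\chi_{S'}$ over $S'\in O(S)$. The likelihood ratio is

$$L=\sum_S\theta^{|S|}\chi_S(X_1)\bar\chi_S(X_2)\bar\chi_S(X_3). \tag{A.4}$$

The summands are orthogonal under $Q$, with squared norms $\theta^{2|S|}/|O(S)|^2$. If $S$ uses exactly $b$ columns, then $|O(S)|\ge\binom mb$. Since $(1+\theta^2)^n-1\le1/3$,

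$$E_QL^2-1\le\sum_{b=1}^m3^{-b}\binom mb^{-1}\le\frac1{2m}+3^{-m}\le\frac1m.$$

This proves the total variation bound. □

**Proof of Theorem 3.** Constants may depend on $d$, $K$ and $\kappa$. They do not depend on the bin width $\eta$ unless we say so.

*Step 1: witnesses.* Fix $s$ and $B$, and let $X$ be the entries of $N_{\mathcal G_0}(s)\setminus\{s\}$. Resample $\mathbf Y_B$, conditionally independently, from its law given the entries outside $B\cup\{s\}$. Let $X'$ be the resulting version of $X$. It has the law of $X$ and agrees with $X$ outside $B$. Jensen's inequality gives

$$I(s,B)\le E\Lambda,\qquad\Lambda=\log\pi_s(Y_s\mid X)-\log\pi_s(Y_s\mid X').$$

By (B), $|\log\pi_s|$ grows at most quadratically, so $E\Lambda^2\le C$. In particular $I(s,B)$ is bounded. There is therefore a constant $\theta>0$ such that, for each true edge $e$, at least $\theta m_e$ of the summands in (1) are at least $\kappa/2$.

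Choose an integer $M$ with $16w^2K/M^2\le\theta/2$. Take it large enough that the event where some coordinate of $(Y_s,X,X')$ leaves $[-M+1,M-1]$ contributes at most $\kappa/4$ to $E\Lambda$. This is possible by the Cauchy–Schwarz inequality and the fourth moment bound.

If $I(s,B)\ge\kappa/2$, there is then a point $(y,x,x')$ in that cube, with $x=x'$ outside $B$, at which $\Lambda\ge\kappa/4$. Call it a *witness*. On the cube with side $[-M,M]$, the densities $\pi_s$ are uniformly Lipschitz and bounded below. Hence there are constants $\rho\in(0,1)$ and $c_1>0$ such that

$$\pi_s(\tilde y\mid\tilde x)-\pi_s(\tilde y\mid\tilde x')\ge c_1 \tag{A.5}$$

within sup-distance $\rho$ of a witness. For a larger window, extend $x$ and $x'$ by zeros.

*Step 2: the binned statistic.* Divide $[-M,M)$ into cells of length $\eta\le\rho/2$. Compute (2) for the single quadruple, with the cells as the alphabet. An entry outside $[-M,M)$ equals no letter.

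Consider a probe $z=(s,W,B)$ with $W\supseteq N_{\mathcal G_0}(s)$ and $|W|\le w$. Put $h=|W|-1$, $b=|W\cap B|$ and

$$\tilde\psi(z)=\eta^{-(3h-b+1)}\psi(z).$$

Let $W^+=\bigcup_{t\in W}N_{\mathcal G_0}(t)$. Let $\chi_z$ be the indicator that $I_z\ge\kappa/2$ and that all four observations lie in $[-M,M)$ on $W^+$. Write $E_W$ and $\Pr_W$ for conditioning on the data outside $W$. We claim that, for a constant $c_2>0$,

$$E_W\{\tilde\psi(z)-c_2\chi_z\}\ge-C\eta^2,\qquad\text{and}\qquad E_W\tilde\psi(z)\le C\eta^2\ \text{ if }I_z=0. \tag{A.6}$$

Let $X^1,\ldots,X^4$ be the four observations on $W\setminus\{s\}$. Given all the data except those at $s$, the mean of $\psi(z)$ is $1\{\text{match}\}\sum_aD_aD'_a$, where

$$D_a=\int_a\{\pi_s(y\mid X^1)-\pi_s(y\mid X^2)\}\,dy$$

and $D_a'$ is defined from $X^3,X^4$. On a match, $|D_a-D_a'|\le C\eta^2$, so $D_aD_a'\ge-C\eta^4$. If $I_z=0$, then also $|D_a|,|D_a'|\le C\eta^2$. Thus the sum over $a$ is always at least $-C\eta^3$, and it is at most $C\eta^3$ when $I_z=0$.

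When $I_z\ge\kappa/2$, call a match *near* if its cells lie within distance $\rho$ of the witness. At least $\rho/\eta$ cells lie within distance $\rho$ of each coordinate of the witness. By (A.5), the sum over $a$ is at least $\rho c_1^2\eta-C\eta^3$ on a near match.

Since every $\pi_t$ is at most $K$, the conditional density of each of $X^1,\ldots,X^4$ is at most $K^h$. Therefore

$$\Pr\nolimits_W(\text{match})\le(2M/\eta)^{h+b}(K\eta)^{4h}\le C\eta^{3h-b}.$$

Suppose that the entries in $W^+\setminus W$ lie in $[-M,M)$. Changing one site at a time shows that the conditional density of $\mathbf Y_W$ varies by at most a constant factor on $[-M,M)^W$. On that cube it is therefore at least a constant times the conditional probability of the cube. Counting the near matches gives

$$\Pr\nolimits_W(\text{near match})\ge c(\rho/\eta)^{h+b}\eta^{4h}E_W\chi_z.$$

If an entry in $W^+\setminus W$ is out of range, then $\chi_z=0$. These bounds prove (A.6).

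*Step 3: the comparisons.* Put $c_3=c_2\theta/4$. Use the estimator of Section 3, with $\tilde\psi$ in place of $\psi$ and $Z_e=S_e-c_3m_e$.

Let $\mathcal A$ be the event that, in all four observations, each line has mean square at most $K$. Its complement has probability at most $4(pe^{-q}+qe^{-p})$. In a comparison involving $\mathcal G_0$, the sets $W^+$ for the probes of an edge $e$ lie in at most $2w$ lines parallel to those of $e$. Each site lies in at most $2w$ of these sets. On $\mathcal A$, at most $16w^2Km_e/M^2\le\theta m_e/2$ of them contain an entry out of range. Hence $\sum\chi_z\ge\theta m_e/2$ over the probes of each true edge, simultaneously for all candidates.

Fix $\mathcal G\ne\mathcal G_0$ and let $m=\sum_{e\in\mathcal G\triangle\mathcal G_0}m_e$. Put $\zeta_z=\tilde\psi(z)-c_2\chi_z$ for the probes of true edges and $\zeta_z=-\tilde\psi(z)$ for those of false edges. On $\mathcal A$,

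$$T(\mathcal G_0,\mathcal G)\ge c_3m+\sum_z\zeta_z.$$

Fix $\eta$ so small that (A.6) gives $E_W\zeta_z\ge-c_3/4$. There are $2m$ variables $\zeta_z$. They are bounded, and each is a function of the data on its set $W^+$. Color them with a bounded number of colors so that these sets are disjoint within a color. Apply Hoeffding's lemma to one window at a time, and then Hölder's inequality over the colors. This gives

$$\Pr\Big(\sum_z\zeta_z\le-c_3m\Big)\le e^{-c_4m},$$

where $c_4>0$ depends also on the chosen $\eta$. If $C$ in the theorem is large, the summation (A.2) shows that, with probability at least $1-\alpha$, $\mathcal A$ holds and $T(\mathcal G_0,\mathcal G)>0$ for all $\mathcal G\ne\mathcal G_0$. Then $\hat{\mathcal G}=\mathcal G_0$. □

**Proof of Theorem 4.** Differences of pairs of observations, divided by $\sqrt2$, are independent $N(0,\boldsymbol\Sigma)$ matrices. We work with these. Let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ and $D=(d+1)^2$. By Proposition 2.1, column $s$ of $\boldsymbol\Omega$ is supported on $N_{\mathcal G_0}(s)$.

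*Step 1: large precision entries.* We have

$$I(s,B)=\frac12\log\frac{\Omega_{ss}}{\Omega_{ss}-\Omega_{sB}\Omega_{BB}^{-1}\Omega_{Bs}}\le\frac{K^2}2\|\Omega_{sB}\|^2,$$

because the denominator is at least $1/K$. For a row edge $\{i,k\}$, it follows that

$$\sum_j\|\Omega_{(i,j),\text{row }k}\|^2\ge2\kappa q/K^2.$$

Each summand is at most $K^2$ and involves at most $d+1$ nonzero entries. Put $\theta=\kappa/K^4$ and $\tau=K^{-1}\{\kappa/(d+1)\}^{1/2}$. Then

$$\max_l|\Omega_{(i,j),(k,l)}|\ge\tau\quad\text{for at least }\theta q\text{ columns }j. \tag{A.7}$$

The transposed statement holds for column edges.

*Step 2: a core of row pairs and column pairs.* For ordered pairs $u=(i,k)\in[p]^2$ and $v=(j,l)\in[q]^2$, let

$$\omega(u,v)=\Sigma_{(i,j),(k,l)}^2.$$

Extend $\omega$ to sets by summation. Let $\mathcal U_0$ and $\mathcal V_0$ be the pairs at distance at most two in $G$ and $H$, including the diagonal pairs. Then $|\mathcal U_0|\le Dp$ and $q\le|\mathcal V_0|\le Dq$. Put $\theta'=\theta\tau^2K^{-4}(d+1)^{-3}$, and call $v\in\mathcal V_0$ *dense* if $\omega(\mathcal U_0,v)\ge\theta'p$.

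Every set $N_H[j]$ is connected by dense pairs. To see this, partition it into $J\ni j$ and a nonempty set $J'$, and take $l\in J'$. For at least $\theta p$ rows $i$, the column $x$ of $\boldsymbol\Omega$ indexed by $(i,j)$ has an entry of size at least $\tau$ at a site in column $l$. Put $P=N_G[i]\times J$ and $Q=N_G[i]\times J'$. Since $(\boldsymbol\Sigma x)_Q=0$,

$$\tau\le\|x_Q\|=\|\Sigma_{QQ}^{-1}\Sigma_{QP}x_P\|\le K^2\|\Sigma_{QP}\|_F.$$

Square and sum over these $i$. Each row pair is counted at most $d+1$ times, and $|J\times J'|\le D$. So some pair in $J\times J'$ is dense, as claimed.

Let $\gamma=\theta\theta'/\{16(d+1)^3\}$. Starting from $\mathcal U_0$ and $\mathcal V_0$, repeatedly delete a row pair whose remaining weight is below $\gamma q$, or a column pair whose remaining weight is below $\gamma p$. The final sets satisfy

$$\omega(u,\mathcal V)\ge\gamma q\quad(u\in\mathcal U),\qquad\omega(\mathcal U,v)\ge\gamma p\quad(v\in\mathcal V). \tag{A.8}$$

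The deleted weight is at most $2\gamma Dpq$, so at most $2\gamma Dq/\theta'$ dense pairs are deleted. Each lies within at most $d+1$ sets $N_H[j]$. Consequently, for all but $\theta q/8$ columns $j$, every member of $N_H[j]$ is joined to $j$ by a path of at most $d$ pairs from $\mathcal V$.

Call $u$ *heavy* if $\omega(u,[q]^2)\ge\gamma q/(8D)$, and define heavy column pairs symmetrically. Reversing a pair preserves heaviness. Since $\sum_k\omega((i,k),[q]^2)\le K^2q$, and similarly for columns, the heavy pairs form graphs of degree at most $8DK^2/\gamma$.

*Step 3: alternating screening.* Each round uses two new centered matrices $X,X'$, and hence four new observations. Put

$$\xi(u,v)=X_{ij}X_{kl}X'_{ij}X'_{kl},$$

which has mean $\omega(u,v)$, and extend $\xi$ to sets by summation. A quadratic form in $X$ with coefficient matrix $A$ has variance at most $2K^2\|A\|_F^2$. Expanding $X_{ij}X_{kl}$ and $X'_{ij}X'_{kl}$ about their means therefore gives

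$$\mathrm{var}\,\xi(u,\mathcal B)\le8K^4|\mathcal B|\qquad(\mathcal B\subseteq[q]^2).$$

A Gaussian polynomial of degree four deviates from its mean by $t$ standard deviations with probability at most $C\exp(-ct^{1/2})$ [9, Theorem 6.7]. Hence, if $|\mathcal B|\le q^2/x$,

$$\Pr\{|\xi(u,\mathcal B)-\omega(u,\mathcal B)|\ge\gamma q/8\}\le\epsilon(x):=C\exp(-cx^{1/4}). \tag{A.9}$$

Given a list $\mathcal B$ of column pairs, a round returns the list

$$\mathcal A=\{u:\xi(u,\mathcal B)\ge\gamma q/4\}.$$

The next round is the transposed one. Call $\mathcal B$ *$x$-good* if $|\mathcal B|\le q^2/x$ and $|\mathcal V\setminus\mathcal B|\le\gamma q/(2K^2)$. Define $x$-good lists of row pairs in the same way.

If $\mathcal B$ is $x$-good, then (A.8) and $\omega\le K^2$ give $\omega(u,\mathcal B)\ge\gamma q/2$ for $u\in\mathcal U$. By (A.9), each member of $\mathcal U$ is omitted, and each non-heavy pair is included, with probability at most $\epsilon=\epsilon(x)$.

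Let $x_*=C_1\log^4(pq)$, with $C_1$ chosen below. By the assumption on $\min(p,q)$, heavy pairs make up a fraction at most $1/(2x_*)$ of all pairs. Markov's inequality then gives

$$\Pr\big[\mathcal A\text{ is not }\min\{x_*,(4\epsilon)^{-1/2}\}\text{-good}\big]\le C\epsilon^{1/2}. \tag{A.10}$$

To start, take a *seed* $\mathcal B_0$ consisting of $h_0$ column pairs, and set

$$\mathcal A_0=\{u:\xi(u,\mathcal B_0)\ge h_0\gamma/(2D)\}.$$

Suppose that $\mathcal B_0$ is a uniform $h_0$-subset of $\mathcal V_0$. The mean of $\xi(u,\mathcal B_0)$ is then at least $h_0\gamma/D$ on $\mathcal U$ and at most $h_0\gamma/(8D)$ on non-heavy pairs. Its variance is at most $9K^4h_0$. By Chebyshev's inequality, (A.10) holds for $\mathcal A_0$ with $\epsilon=\epsilon_0=C/h_0$. By averaging, it holds for at least one fixed seed.

For that seed, put $x_0=(4\epsilon_0)^{-1/2}$ and $x_{t+1}=\min[x_*,\{4\epsilon(x_t)\}^{-1/2}]$. Choose the constant $h_0$ large, and then $C_1$ so that $x_*\ge x_0$. Until the cap $x_*$ is reached, we have $x_{t+1}\ge\exp(x_t^{1/5})\ge2x_t$ and $x_{t+2}\ge e^{x_t}$. After at most $2\log^*(pq)+2$ rounds we therefore hold an $x_*$-good list of row pairs. The failure probabilities in (A.10) sum to at most $\alpha/4$ if $h_0$ is large enough.

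The algorithm runs these rounds for all seeds, of which there are at most $q^{2h_0}$, using the same data for every seed. It discards the row lists longer than $p^2/x_*$ and applies one more round to the others. Let $\mathcal B_*$ be the union of the resulting column lists.

Take $C_1$ so large that $q^{2h_0+2}\epsilon(x_*)\le\alpha/4$. With probability at least $1-\alpha/2$, the good seed has succeeded and no deviation of the form (A.9) occurs in the last round. Then $\mathcal B_*$ contains $\mathcal V$ and consists of heavy pairs.

Let $H'$ join the columns at distance at most $d$ in the undirected graph of $\mathcal B_*$. Its degree is bounded by a constant $D_1$. By Step 2, $N_H[j]\subseteq N_{H'}[j]$ for all but $\theta q/8$ columns $j$.

*Step 4: local inversion.* Compute the sample second moment matrix $\hat{\boldsymbol\Sigma}$ from $n_0$ new centered matrices. For a set $R$ of at most $2d+2$ rows containing $i$ and $k$, let $W_j=R\times N_{H'}[j]$. Let $c(i,k,R)$ count the columns $j$ for which $\hat\Sigma_{W_jW_j}$ is invertible and its inverse has an entry of size greater than $\tau/2$ between $(i,j)$ and row $k$.

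There is a constant $\zeta>0$ such that entrywise error at most $\zeta$ on $W_j\times W_j$ implies invertibility and entrywise error at most $\tau/3$ in the inverse. Put $D_2=(D_1+1)^2$ and $\beta=\theta/\{8(2d+2)^2(D_1+1)\}$.

Fix two rows, possibly equal, and consider their $q\times q$ block of $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$. Suppose that at least $\beta q$ of its entries at $H'$-distance at most two exceed $\zeta$ in size. Then the block has inner product at least $\zeta\beta q$ with some matrix having entries in $\{0,\pm1\}$ and supported on such pairs. There are at most $3^{D_2q}$ of these matrices. Each has operator norm at most $D_2$ and squared Frobenius norm at most $D_2q$.

The Hanson–Wright inequality [18] states that a standard Gaussian quadratic form with matrix $A$ deviates from its mean by $t$ with probability at most $2\exp\{-c\min(t^2/\|A\|_F^2,t/\|A\|)\}$. The event above therefore has probability at most $2\cdot3^{D_2q}e^{-c'n_0q}$, which is below $e^{-q}$ for a large constant $n_0$. With probability at least $1-p^2e^{-q}$, for every $R$ at most $\theta q/8$ windows have an error above $\zeta$.

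If $W_j\supseteq N_{\mathcal G_0}(s)$ for $s=(i,j)$, then row $s$ of $\Sigma_{W_jW_j}^{-1}$ agrees with row $s$ of $\boldsymbol\Omega$ on $W_j$. By (A.7), whenever $R\supseteq N_G[i]$ we thus have $c(i,k,R)\ge3\theta q/4$ for an edge and $c(i,k,R)\le\theta q/4$ for a non-edge. As in the neighborhood search of [3], it follows that

$$\{i,k\}\in G\iff\min_{|R_1|\le d}\ \max_{|R_2|\le d}\ c(i,k,R_1\cup R_2\cup\{i,k\})\ge\theta q/2. \tag{A.11}$$

Indeed, the neighbors of $i$ can be used as $R_2$ for an edge, and as $R_1$ for a non-edge.

Repeating this step with new data, rows and columns exchanged, and $G$ in place of $H'$ recovers $H$. For large $C$, the total failure probability is at most $\alpha$. The numbers of observations and operations are as stated. □

**Proof of Theorem 5.** (1) We may assume $\kappa\le1$. Each row edge has an orientation $(i,k)$ for which $I((i,j),\text{row }k)$ averages at least $\kappa$ over $j$. These quantities lie in $[0,\log r]$. By Hoeffding's inequality for sampling without replacement, there is a fixed set $J$ of $h=\lceil C_1\log p\rceil$ columns on which all these averages are at least $\kappa/2$.

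Suppose that $J$ and the sets $N_H[j]$, $j\in J$, are given. For $|R|\le2d+2$, put

$$c(i,k,R)=\sum_{j\in J}\psi\big((i,j),R\times N_H[j],\text{row }k\big).$$

For $R\supseteq N_G[i]$, apply Lemma 4.1 with $t_z=\pm c_0\kappa/(2C_0)$. Except with probability $e^{-c'h}$, the sum is below $c_0\kappa h/2$ for a non-edge and above it for a correctly oriented edge. For large $C_1$, a union bound shows that rule (A.11), with this threshold and either orientation accepted, returns $G$ with probability at least $1-\alpha/3$. Given $G$, the transposed rule using all rows returns $H$ with the same probability.

Run these two rules for all guesses of $J$ and its neighborhoods, of which there are at most $q^{(d+1)h}$. Retain the outputs that are candidates. With probability at least $1-2\alpha/3$, this list contains $\mathcal G_0$.

Now apply the estimator of Section 3 at level $\alpha/3$, with both optimizations restricted to the list. For large $C$, all true edges satisfy (4). Inequality (A.1) holds simultaneously for all candidates, so the dependence of the list on the data is immaterial, and $\mathcal G_0$ is selected. The running time is $\exp\{O(\log p\log q)\}$.

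(2) Let $X_1,X_2,X_3$ be the three diagonal $m\times m$ blocks of $\mathbf Y$. Draw independent uniform permutations $\sigma,\sigma',\tau,\tau'$ of $[m]$. Give the triples

$$\big(X_1(i,j),\ X_2(\sigma(i),\sigma'(j)),\ X_3(\tau(i),\tau'(j))\big)$$

independent laws $(1+x_1x_2x_3/2)/8$, and let the other entries be independent fair signs. Both graphs are disjoint unions of triangles, and every edge has strength at least $1/24$.

The expansion (A.4) holds with $\theta=1/2$ and $S\subseteq[n]\times[m]^2$, the orbits now being taken under row and column permutations. The summand indexed by $S$ is homogeneous of degree $3|S|$. Let $D=2(\log m)^2/n$, and let $V$ be the squared norm of the projection of $L-1$ onto the polynomials of degree at most $3D$.

If $S$ uses exactly $a$ rows and $b$ columns, then $|O(S)|\ge\binom ma\binom mb$. Hence, for large $m$,

$$V\le\sum_{1\le a,b\le D}\binom ma^{-1}\binom mb^{-1}\sum_{k\le D}\frac{(nab/4)^k}{k!}.$$

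For $k\le D$ we have $1/k!\le(2D)^k/(2k)!$. The inner sum is therefore at most

$$\exp\{(nabD/2)^{1/2}\}=m^{\sqrt{ab}}\le m^{(a+b)/2}.$$

Since $\binom ma\ge(m/D)^a$,

$$V\le\sum_{a,b\ge1}(Dm^{-1/2})^{a+b}=O(m^{-1}\log^4m).$$

Finally, the Cauchy–Schwarz inequality gives $|E_PF-E_QF|\le\{V\,\mathrm{var}_Q(F)\}^{1/2}$. □
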